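# A Dichotomy for Optimal Approximate Correlated Equilibria in Graphical Games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A linear program over local marginals, due to Kakade, Kearns, Langford and Ortiz, finds the best correlated equilibrium of a graphical game on a tree. We ask for which payoffs this problem can be solved on all graphs. Fix any finite library of local games and local objectives, consider all weighted networks assembled from it, and relax the incentive constraints by any fixed $\varepsilon>0$. Our first main result shows that a basic form of the local program gives the optimal value on every network if and only if no network is improved by passing to a double cover. Our second main result is a dichotomy. Either the program is always exact, and near-optimal equilibria can be found in polynomial time, or the optimal value is NP-hard to approximate within some additive constant, even at bounded degree. For $\varepsilon=0$, the same hardness follows whenever the program fails on a network that has a strict correlated equilibrium. This hypothesis cannot be dropped unless P = NP.

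**Categories and Subject Descriptors**

F.2.2 [**Analysis of Algorithms and Problem Complexity**]: Nonnumerical Algorithms and Problems

**General Terms**

Theory, Algorithms, Economics

**Keywords**

Correlated Equilibria, Graphical Games, Linear Programming, Dichotomy Theorems

## 1. INTRODUCTION

In a graphical game [Kearns et al.(2001)], the payoff of each player depends only on its neighbors in a network. Kakade, Kearns, Langford and Ortiz observed that the constraints defining a correlated equilibrium [Aumann(1974)] then involve only local marginals. They wrote down a small linear program over those marginals, and proved that on trees it optimizes any local objective over all correlated equilibria [Kakade et al.(2003)]. On graphs with cycles the program is only a relaxation, since locally consistent marginals need not come from a joint distribution.

Later work showed that some correlated equilibrium can be found efficiently on every graph. Finding the best one is easy at bounded treewidth but NP-hard in general [Papadimitriou and Roughgarden(2008)], and even very weak guarantees are hard [Barman and Ligett(2015)]. These hardness proofs are free to choose the payoffs. In applications, however, the kinds of interaction are often fixed by the model, and it is the network that varies. Sufficient conditions for tractability are known [Jiang and Leyton-Brown(2011)], and local relaxations have been used as approximations [Kamisetty et al.(2011)]. Two questions remain. Which payoffs make the best equilibrium tractable on every network? And when the local program fails, can a better algorithm succeed?

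We address these questions for every finite *library* of local games, with no restriction on their numbers of players or actions. The objective may be social welfare or any other local function. Our results are unconditional when the incentive constraints are relaxed by a fixed $\varepsilon>0$, however small. For exact equilibria they require a network on which all incentive constraints can be satisfied strictly.

Our first main result is structural. If the local program overestimates the optimum on some network, then the failure is visible in a very simple form. There is a network whose optimum strictly increases when we take two copies of it and cross some of their interactions. For $\varepsilon>0$, this characterizes the libraries on which the program is exact.

Our second main result turns any such failure into hardness. For $\varepsilon>0$, a single network on which the program is inexact implies that approximating the optimum within some additive constant is NP-hard, on bounded-degree networks over the same library. If there is no such network, the program gives the optimal value, and we show how to find an equilibrium within any fixed distance of that value. Unless P = NP, the program of Kakade et al. therefore computes the optimum for every library on which any efficient algorithm does.

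The closest earlier result is the dichotomy for finite-valued constraint satisfaction problems [Thapper and Živný(2016)], which corresponds to the case where all payoffs are zero. One might hope to reduce to it by moving the incentive constraints into the objective, as in the deviation-adjusted welfare problem of [Jiang and Leyton-Brown(2011)]. This gives the wrong boundary. If players want to differ from their neighbors and the objective is constant, the adjusted problem contains Max-Cut, while the optimal value is trivial. A reduction must produce a *distribution* that satisfies the constraints of every individual player, and gadgets that pin variables to constants do not do this. Our proof uses only covers of one network, and does not rely on the earlier dichotomy.

## 2. BACKGROUND AND PRELIMINARIES

### 2.1 Libraries, Networks and Equilibria

DEFINITION 1. *A* library *$\Gamma$ consists of finitely many* roles, *each with a finite action set, and finitely many* templates. *A template has seats $1,\dots,k$, each with a role, together with payoffs $u_1,\dots,u_k$ and an objective $\phi$. These functions map joint actions of the seats to rationals in $[0,1]$.*

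DEFINITION 2. *A* network *$J$ over $\Gamma$ is a finite set of players with roles, and a finite list of* interactions. *An interaction $e$ consists of a template, distinct players of the right roles to fill its seats, and a rational weight $w_e>0$. Every player belongs to some interaction. Writing $w_i=\sum_{e\ni i}w_e$, the payoff of player $i$ and the* value *of a joint action $a$ are*
$$M_i(a)=\frac1{w_i}\sum_{e\ni i}w_e\,u_{e,i}(a),\qquad W(a)=\frac{\sum_e w_e\,\phi_e(a)}{\sum_e w_e}.$$

A network is a graphical game in which two players are adjacent if they share an interaction. If each $\phi$ is the same multiple of the sum of the payoffs, then $W$ is proportional to the social welfare $\sum_iw_iM_i$.

Throughout, $\Gamma$ and a rational $\varepsilon\in[0,1]$ are fixed. For a player $i$ and actions $s\ne s'$, define the *regret*
$$R_{i,s,s'}(a)=\mathbf 1[a_i=s]\,\bigl(M_i(a[i:s'])-M_i(a)\bigr)-\varepsilon,$$
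where $a[i:s']$ is $a$ with the action of $i$ replaced by $s'$. The regrets and value of a distribution are their expectations.

DEFINITION 3. *An* $\varepsilon$-correlated equilibrium ($\varepsilon$-CE) *is a distribution over joint actions whose regrets are all at most $0$. The largest value of an $\varepsilon$-CE of $J$ is $\mathrm{OPT}(J)$. The network has* margin *$\sigma>0$ if some distribution has all regrets at most $-\sigma$, and is* strict *if it has a margin.*

For $\varepsilon>0$, a Nash equilibrium shows that every network has margin $\varepsilon$. For $\varepsilon=0$, strict games are the elementary games of [Myerson(1997)]. A margin lets us repair small violations.

LEMMA 1. *If $J$ has margin $\sigma$, and a distribution of value $v$ has all regrets at most $\eta\ge0$, then $\mathrm{OPT}(J)\ge v-\eta/\sigma$.*

PROOF. Mix in the distribution that witnesses the margin, with probability $\eta/(\sigma+\eta)$. □

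### 2.2 The Local Linear Program

Regrets and value depend only on the marginals of the interactions. This suggests the following relaxation.

DEFINITION 4. *The* local program *of $J$ has a distribution $\mu_e$ over the joint actions of each interaction, and a distribution $\mu_i$ over the actions of each player. It requires that $\mu_e$ have marginal $\mu_i$ for every $i\in e$, and that all regrets computed from the $\mu_e$ be at most $0$. Its maximum value is $\mathrm{LP}(J)$. The program is* exact for $\Gamma$ *if $\mathrm{LP}(J)=\mathrm{OPT}(J)$ for every network over $\Gamma$.*

The program of [Kakade et al.(2003)] keeps a distribution for each whole neighborhood, with consistency on intersections. Every interaction lies in the neighborhood of each of its players. So, with the same $\varepsilon$, the optimum of that program lies between $\mathrm{OPT}(J)$ and $\mathrm{LP}(J)$, and it is exact whenever ours is.

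For example, suppose that all templates have two seats and two actions, and that all payoffs and objectives are supermodular. Given a solution $\mu$, draw one uniform $z\in[0,1]$ and let $i$ play 1 when $z<\mu_i(1)$. This preserves each $\mu_i$ and maximizes the probability of $(1,1)$ on every edge. No regret increases and the value does not decrease, so the program is exact.

## 3. OPTIMAL CORRELATED EQUILIBRIA: STRUCTURE

Say that $J'$ *covers* $J$ if its players and interactions can be mapped to those of $J$, respecting templates and seats, with the following property. Both in $J'$ as a whole and at each of its players, the weight is divided among the interactions of $J$ in the original proportions. If every player of $J'$ imitates its image, then the value and regrets are those of $J$. Hence *a cover inherits every margin of $J$*. All networks built in this section and the next are covers of the network we start from.

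DEFINITION 5. *Give each seat of each interaction of a network $K$ a label in $\{0,1\}$. The resulting* double *$\widetilde K$ has two copies of the players, called sheets $0$ and $1$. For each interaction $e$ and each $z\in\{0,1\}$, it has an interaction of weight $w_e$ in which a seat labeled $b$ is filled from sheet $z\oplus b$. The double is* improving *if $\mathrm{OPT}(\widetilde K)>\mathrm{OPT}(K)$.*

We first realize the optimum of the local program on a large cover, and then reduce large covers to doubles. The first step adapts a standard description of locally consistent marginals; see [Vontobel(2013)].

Let $S$ be the group of permutations of $[m]=\{1,\dots,m\}$, and let $g$ assign an element $g_{e,j}\in S$ to each seat $j$ of each interaction $e$ of $J$. The cover $J[g]$ has players $(i,h)$ for $h\in S$. If $e$ has players $i_1,\dots,i_k$, then for each $h\in S$ the cover has an interaction $e_h$ of weight $w_e$, whose seat $j$ is filled by $(i_j,\,g_{e,j}h)$.

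LEMMA 2. *For every network $J$ there are $m$ and $g$ with $\mathrm{OPT}(J[g])\ge \mathrm{LP}(J)$.*

PROOF. Take a rational optimal solution $\mu$ with common denominator $m$, and let $\omega$ be uniform in $[m]$. Choose functions $x_i$ such that $x_i(\omega)$ has distribution $\mu_i$. Write $\mu_e$ as a list of $m$ equally likely joint actions. The entries of this list in seat $j$ are a rearrangement of the values of $x_{i_j}$. We can therefore choose $g_{e,j}$ so that $(x_{i_j}(g_{e,j}\omega))_j$ has distribution $\mu_e$.

Let player $(i,h)$ play $x_i(h\omega)$. Since $h\omega$ is uniform, every $e_h$ has marginal $\mu_e$. The regrets and value are thus those of $\mu$. □

Now suppose that $g'$ differs from $g$ in just one entry, with $g'_{e,j}=g_{e,j}\tau$ for a transposition $\tau$. Write $e'_h$ for the copies of $e$ in $J[g']$. Thus $e'_h$ takes seat $j$ from $e_{\tau h}$ and its other seats from $e_h$.

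For rational $t\in[0,1]$, let $J_t$ give weight $(1-t)w_e$ to each $e_h$ and weight $tw_e$ to each $e'_h$, keeping all other interactions. Interactions of weight zero are omitted. Then $J_0=J[g]$ and $J_1=J[g']$.

LEMMA 3. *Let $t'=t+(1-t)/|S|$. Some network obtained from $J_t$ by $|S|$ successive doublings has optimum at least $\mathrm{OPT}(J_{t'})$.*

PROOF. Take one layer of players for each $z\in\{0,1\}^S$. Copy every interaction of $J_t$ into each layer, except that the copy of $e_h$ in layer $z$ takes seat $j$ from the layer obtained by flipping $z_h$. This network arises from one doubling for each $h\in S$.

For each $\kappa\in S$, the map $(i,h)\mapsto(i,h\kappa)$ is an automorphism of $J_{t'}$. By averaging, $J_{t'}$ has an optimal $\varepsilon$-CE $P$ that is invariant under these maps. Under $P$, all the $e_h$ have one marginal $\pi$, and all the $e'_h$ have one marginal $\pi'$.

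Draw $a\sim P$ and an independent uniform $h\in S$. Put $\kappa=h^{-1}\tau h$, and define $a'$ by $a'_{(i,h_0)}=a_{(i,h_0\kappa)}$. Let the layers with $z_h=0$ play $a$, and the others play $a'$.

Condition on $h$. Since $\kappa^2=1$, the pairs $(a,a')$ and $(a',a)$ have the same distribution. An interaction that is not a copy of $e_h$ lies in layers that agree in coordinate $h$, so it keeps its marginal from $P$. A copy of $e_h$ is distributed as if seat $j$ followed $a'$ and the other seats followed $a$. As $h\kappa=\tau h$, this is the joint action of $e'_h$ under $a$, which has distribution $\pi'$.

Averaging over $h$, every copy of every $e_{h_0}$ has marginal $(1-1/|S|)\pi+\pi'/|S|$. Each player lying over a seat of $e$ therefore faces the mixture
$$(1-t)\Bigl(\bigl(1-\tfrac1{|S|}\bigr)\pi+\tfrac1{|S|}\pi'\Bigr)+t\pi'=(1-t')\pi+t'\pi'.$$
So the regrets and value equal those of $P$ in $J_{t'}$. □

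The main result of this section now follows. Without incentives, it corresponds to the theorem that a binary symmetric fractional polymorphism makes the basic linear program exact [Kolmogorov et al.(2015)].

THEOREM 4. *(Doubling Theorem) If $J$ is strict and $\mathrm{LP}(J)>\mathrm{OPT}(J)$, then some cover of $J$ has an improving double. For $\varepsilon>0$, the local program is exact for $\Gamma$ if and only if no network over $\Gamma$ has an improving double.*

PROOF. When every $g_{e,j}$ is the identity, $J[g]$ is a disjoint union of copies of $J$ and has optimum $\mathrm{OPT}(J)$. Pass from this assignment to that of Lemma 2 by one transposition at a time. At some step the optimum increases, giving a family with $\mathrm{OPT}(J_1)>\mathrm{OPT}(J_0)$.

Suppose that no cover of $J$ has an improving double. Lemma 3 then gives $\mathrm{OPT}(J_{t'})\le\mathrm{OPT}(J_t)$. Iterating from $t=0$, we get $\mathrm{OPT}(J_t)\le\mathrm{OPT}(J_0)$ along a sequence tending to 1. But the $J_t$ have a common margin, so $\mathrm{OPT}(J_t)$ is Lipschitz in $t$ by Lemma 1. This is a contradiction.

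For the remaining direction, let $\widetilde K$ be an improving double of $K$. Take an optimal $\varepsilon$-CE of $\widetilde K$, and average the marginals of the two copies of each interaction and each player. This gives $\mathrm{LP}(K)\ge\mathrm{OPT}(\widetilde K)>\mathrm{OPT}(K)$. □

## 4. OPTIMAL CORRELATED EQUILIBRIA: HARDNESS

An improving double rewards two copies of a network for behaving differently. We shall join many copies in this way, and show that a near-optimal equilibrium must keep their behaviors in balance. Overlapping groups of copies then enforce linear equations over a finite set of values, which is enough to encode an NP-hard problem.

### 4.1 Blocks and Populations

Fix a strict network $K$ and a double $\widetilde K$. Call the joint actions of $K$ *letters*, and let $\mathcal A$ be the set of letters. Let $F(\alpha,\beta)$ be the vector listing the value of $\widetilde K$, followed by the regrets of the players on sheet 0, when the sheets play $\alpha$ and $\beta$. Then $F(\alpha,\alpha)$ lists the value and regrets of $\alpha$ in $K$. We identify letters with unit vectors in $\mathbb R^{\mathcal A}$ and extend $F$ bilinearly.

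Let $H$ be a symmetric distribution on ordered pairs from a finite set of *blocks*, where equal pairs are allowed. The network $K[H]$ has a copy of the players of $K$ for each block. For each pair $(p,q)$ and each interaction $e$, it has an interaction of weight $H(p,q)w_e$. Its seats labeled 0 are filled from $p$, and its seats labeled 1 from $q$.

This network covers $K$. If each block $p$ plays $\alpha_p$, its value is the value coordinate of $\mathbf E_{(p,q)\sim H}F(\alpha_p,\alpha_q)$. By the symmetry of $H$, the regrets in block $p$ are the regret coordinates of
$$\mathbf E_{q\sim H(\cdot\mid p)}\,F(\alpha_p,\alpha_q).\tag{1}$$

Consider a large group of blocks whose letters have frequencies $\nu$. Suppose each block is paired with a random member of the group with probability $t$, and with itself otherwise. The average vector is then
$$G_t(\nu)=(1-t)\sum_\alpha\nu_\alpha F(\alpha,\alpha)+t\,F(\nu,\nu).$$

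DEFINITION 6. *A* population *is a probability distribution $\Pi$ on the simplex of frequency vectors $\nu$. Its value and regrets at $t$ are the coordinates of $\mathbf E_\Pi G_t(\nu)$. It is* feasible *if its regrets are at most $0$, and $V(t)$ is the largest value of a feasible population.*

The vectors $\mathbf E_\Pi G_t(\nu)$ form the convex hull of a compact set, so $V(t)$ is attained by a population of finite support. Clearly $V(0)=\mathrm{OPT}(K)$. A distribution on letters with margin $\sigma$, viewed as a population on the vertices of the simplex, has regrets at most $-\sigma$ for every $t$. As in Lemma 1, it follows that $V$ is Lipschitz.

LEMMA 5. *If some strict network has an improving double, then there are a strict network $K$ and a double $\widetilde K$ with $V(1)>V(0)$.*

PROOF. Apply the block construction to the given network and its improving double. Use two blocks, with $p$ uniform and $q\ne p$ with probability $r$, and call the result $K_r$. Up to scaling, $K_0$ is two disjoint copies and $K_1$ is the double. Thus $\mathrm{OPT}(K_1)>\mathrm{OPT}(K_0)$. By continuity, some $r$ of the form $1-2^{-n}$ has $\mathrm{OPT}(K_{r'})>\mathrm{OPT}(K_r)$, where $r'=(1+r)/2$.

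Take $K=K_r$. To define $\widetilde K$, keep the original labels on the interactions that come from pairs $p=q$, and label all other seats 0.

Draw the joint actions $(a,b)$ of the two blocks from an optimal $\varepsilon$-CE of $K_{r'}$. Let $\nu$ put mass $1/2$ on each of the letters $(a,b)$ and $(b,a)$ of $K$. When the two sheets of $\widetilde K$ are drawn independently from $\nu$, an interaction of the first kind sees $(a,a)$, $(b,b)$, $(a,b)$ and $(b,a)$ with equal probability on its two groups of seats. The other interactions see $(a,b)$ and $(b,a)$ with equal probability.

The crossed fraction of the weight is therefore $r+(1-r)/2=r'$. At $t=1$ this population has value $\mathrm{OPT}(K_{r'})$, and each of its regrets is an average of two regrets of the chosen $\varepsilon$-CE. So $V(1)\ge \mathrm{OPT}(K_{r'})>V(0)$. □

Fix such $K$ and $\widetilde K$. We next summarize the value and all incentive constraints in one quadratic form. The multipliers must be chosen with care, because an arbitrary optimal choice might give a form that does not distinguish the letters in use.

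LEMMA 6. *There are $t\in(0,1)$, $\rho>0$ and a symmetric bilinear form $c$ on $\mathbb R^{\mathcal A}$ such that, at this $t$:*

1. *$c(x,x)\le0$ for every $x\ge0$;*
2. *every feasible population of value $v$ has $\mathbf E\,c(\nu,\nu)\ge v-V(t)$;*
3. *if $\Pi$ has value at least $V(t)-\rho$ and regrets at most $\rho$, and we draw $\nu\sim\Pi$ and then $\alpha,\beta$ independently from $\nu$, then $\Pr[c(\alpha,\beta)\ne c(\alpha,\alpha)]\ge\rho$.*

PROOF. Since $V$ is Lipschitz and $V(1)>V(0)$, it has a positive derivative at some $t\in(0,1)$. Take $t_n\uparrow t$.

For $\lambda\ge0$, let $L_\lambda$ map a vector to its value coordinate minus the $\lambda$-weighted sum of its regret coordinates. The margin $\sigma$ gives Slater's condition. By convex duality there are $\lambda_n\ge0$ with
$$L_{\lambda_n}G_{t_n}(\nu)\le V(t_n)\quad\text{for all }\nu.$$
Averaging over the population with margin $\sigma$ shows that $\|\lambda_n\|_1\le1/\sigma$. Pass to a subsequence with $\lambda_n\to\lambda$. Then $L_\lambda G_t(\nu)\le V(t)$ for all $\nu$.

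Put $f=L_\lambda F$ and
$$c(\alpha,\beta)=\tfrac{1-t}2\bigl(f(\alpha,\alpha)+f(\beta,\beta)\bigr)+\tfrac t2\bigl(f(\alpha,\beta)+f(\beta,\alpha)\bigr)-V(t).$$
On the simplex, $c(\nu,\nu)=L_\lambda G_t(\nu)-V(t)$. This gives part 2 and, by homogeneity, part 1.

Let $D=G_1-G_0$, and let $\Pi$ be optimal at $t$. Then
$$V(t_n)\ \ge\ \mathbf E_\Pi L_{\lambda_n}G_{t_n}\ \ge\ V(t)-(t-t_n)\,\mathbf E_\Pi L_{\lambda_n}D.$$
In the limit, $\mathbf E_\Pi L_\lambda D\ge V'(t)>0$. Moreover,
$$\sum_{\alpha,\beta}\nu_\alpha\nu_\beta\bigl(c(\alpha,\beta)-c(\alpha,\alpha)\bigr)=t\,L_\lambda D(\nu).$$
So the probability in part 3 is positive for every optimal population. If part 3 failed for every $\rho$, a weak limit of counterexamples would be an optimal population for which this probability is zero. □

Part 1 forces integer vectors that nearly maximize $c$ to satisfy exact linear equations.

LEMMA 7. *There is $\gamma>0$ with the following property. Let $n,n'$ be nonnegative integer vectors with $\|n-n'\|_1\le6$ and $c(n,n),\,c(n',n')\ge-\gamma$. If $n_\alpha,n'_\alpha\ge1$, then $c(n,\alpha)=c(n',\alpha)$.*

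PROOF. For $0<s\le1$, the vectors $n\pm s\alpha$ are nonnegative. Part 1 of Lemma 6 gives
$$2s\,|c(n,\alpha)|\le\gamma+s^2|c(\alpha,\alpha)|,$$
and the same holds for $n'$. With $s=\sqrt\gamma$, we get $|c(n-n',\alpha)|\le\sqrt\gamma\,(1+|c(\alpha,\alpha)|)$. The left side has only finitely many possible values, so it is zero once $\gamma$ is small enough. □

Note that $\gamma$ does not depend on the size of $n$.

### 4.2 The Reduction

An instance of Label Cover is a bipartite graph with a map $\pi_e:[L]\to[L]$ on each edge $e=(u,v)$. A labeling $\ell$ satisfies $e$ if $\pi_e(\ell(u))=\ell(v)$. We use the following consequence of the PCP and parallel repetition theorems [Arora et al.(1998)] [Raz(1998)] [Feige(1998)]. For each $\delta>0$ there are constants $L$ and $d$ such that, on graphs of degree at most $d$, it is NP-hard to distinguish satisfiable instances from those in which no labeling satisfies more than a $\delta$ fraction of the edges.

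Set
$$\delta=\frac{\rho}{8|\mathcal A|^4},\qquad B=(2\cdot3^L+3)^3,\qquad \xi=\frac{\rho\gamma}{4B}.$$
A large constant $N$ will be chosen afterwards. For now we allow the real number $t$ to appear in the weights. There are two kinds of blocks:

- a *reference block* $(e,i)$ for each edge $e$ and each $i\in[N]$;
- a block $(u,T,f)$ for each vertex $u$, each three-element set $T\subseteq[N]$, and each $f:[L]\to T$.

Given $e=(u,v)$ and $T$, we assign *patterns*, which are maps $[L]\to T$, to some of these blocks. For $i\in T$, the block $(e,i)$ has the constant pattern $i$. The block $(u,T,f)$ has pattern $f$, and $(v,T,f)$ has pattern $f\circ\pi_e$. Three of these blocks form a *rainbow* if their patterns take three different values at every point of $[L]$.

A *test* for $(e,T)$ consists of a rainbow together with the reference blocks $(e,i)$ for $i\notin T$. Each test has $N$ blocks, and each pair $(e,T)$ has at most $B$ tests. A *random test* is obtained by choosing $e$, then $T$, then a test, all uniformly.

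To draw $(p,q)\sim H$, choose a random test and a uniform block $p$ in it. With probability $t$, let $q$ be an independent uniform block of the test, and otherwise let $q=p$. The reduction outputs $K[H]$. Every block lies in a bounded number of tests, so this network has bounded degree.

LEMMA 8. *(Completeness) There are arbitrarily large $N$ such that $\mathrm{OPT}(K[H])\ge V(t)-\xi/(4N^2)$ for every satisfiable instance.*

PROOF. Let $\Pi$ be an optimal population of finite support, and let $\eta>0$. By Dirichlet's theorem on simultaneous approximation, there are arbitrarily large $N$ for which every coordinate of $N\nu$ is within $\eta$ of an integer, for every $\nu$ in the support.

Draw $\nu\sim\Pi$. Round each coordinate of $N\nu$ up or down to get a random integer vector $n$ with sum $N$ and mean $N\nu$. This is possible because a unit box with a fixed integer coordinate sum has integer vertices. Given $\nu$, each coordinate has variance at most $\eta$. Since $G_t$ is quadratic,
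$$\mathbf E\,G_t(n/N)=\mathbf E_\Pi G_t(\nu)+O(\eta/N^2),$$
where the constant depends only on $\widetilde K$.

Let $\alpha_1,\dots,\alpha_N$ be a uniformly random ordering of the letters counted by $n$, and let $\ell$ be a satisfying labeling. Block $(e,i)$ plays $\alpha_i$, and block $(u,T,f)$ plays $\alpha_{f(\ell(u))}$.

For $e=(u,v)$, a block with pattern $f$ then plays $\alpha_{f(\ell(u))}$. Hence every test has letter counts exactly $n$. Also, given $n$, the letter of any one block has distribution $n/N$. By (1), the regrets of *every* block, and the value, are given by $\mathbf E\,G_t(n/N)$. Lemma 1 yields $\mathrm{OPT}(K[H])\ge V(t)-O(\eta/(\sigma N^2))$, and we take $\eta$ small. □

The converse decodes a labeling from functions that depend on few coordinates, a method also used in [Austrin et al.(2017)].

LEMMA 9. *(Soundness) For all large $N$, if $\mathrm{OPT}(K[H])\ge V(t)-\xi/N^2$, then some labeling satisfies more than a $\delta$ fraction of the edges.*

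PROOF. Draw a joint action from an optimal $\varepsilon$-CE, and write $\alpha_p$ for the letter of block $p$. Let $n$ count the letters in an independent random test. By (1), the distribution of $n/N$ is a feasible population of value $\mathrm{OPT}(K[H])$. Lemma 6 gives $c(n,n)\le0$ and $\mathbf E\,c(n,n)\ge-\xi$.

Call $(e,T)$ *clean* if all of its tests have $c(n,n)\ge-\gamma$. By Markov's inequality, a random pair fails to be clean with probability at most $B\xi/\gamma=\rho/4$.

Call $(e,T)$ *live* if there are $i,i'\in T$ such that the letter $\alpha=\alpha_{(e,i)}$ satisfies two conditions:

- $c(\alpha,\alpha_{(e,i')})\ne c(\alpha,\alpha)$;
- $\alpha$ is also played by a reference block of $e$ with index outside $T$.

The reference blocks of $e$ differ from any of its tests in at most three members. Their letter frequencies therefore form a population with value at least $V(t)-O(1/N)$ and regrets at most $O(1/N)$. By part 3 of Lemma 6, a random pair $i\ne i'$ meets the first condition with probability at least $\rho$. The second can fail only if $\alpha$ occurs at most three times among the reference blocks, which has probability at most $3|\mathcal A|/N$. So for large $N$, a random pair $(e,T)$ is live with probability at least $\rho/2$.

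We can now fix a joint action and a set $T$ for which at least a $\rho/4$ fraction of the edges are live and clean. For a vertex $u$ and a letter $\alpha$, define a function on $T^L$ by
$$g_{u,\alpha}(f)=c(\alpha_{(u,T,f)},\alpha).$$
Let $\Lambda(u)$ consist of the coordinates on which $g_{u,\alpha}$ depends, collected over those $\alpha$ for which there are fewer than $|\mathcal A|$ such coordinates. Then $|\Lambda(u)|\le|\mathcal A|^2$.

Let $e=(u,v)$ be live and clean, with the letter $\alpha$ as above. Every test for $(e,T)$ contains $\alpha$. By Lemma 7, the sum of $c(\alpha_p,\alpha)$ over a rainbow is the same for all rainbows. Write $g_u,g_v$ for $g_{u,\alpha},g_{v,\alpha}$.

Two blocks with the same pattern can be completed to rainbows by the same two blocks of $u$, so they contribute equally to this sum. Hence $g_v(f)=g_u(f\circ\pi_e)$. Comparing with the reference blocks $(e,i)$ and $(e,i')$ shows that $g_v$ is not constant.

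Next, $g_u$ is a sum of functions of single coordinates. To see this, fix a coordinate and distinct $j,j'\in T$. For an assignment $y$ to the other coordinates, put $\Delta(y)=g_u(j,y)-g_u(j',y)$. If $y$ and $y'$ differ everywhere, the pairs $\{(j,y),(j',y')\}$ and $\{(j',y),(j,y')\}$ are completed to rainbows by the same third pattern. So $\Delta(y)=\Delta(y')$. Since $|T|=3$, any two assignments differ everywhere from a common third one. Thus $\Delta$ is constant, as required.

A sum of $k$ nonconstant functions of separate coordinates takes at least $k+1$ values, whereas $g_u$ takes at most $|\mathcal A|$. So $g_u$ depends on fewer than $|\mathcal A|$ coordinates. The function $g_v$ depends on a nonempty subset of their images under $\pi_e$. Consequently some $x\in\Lambda(u)$ has $\pi_e(x)\in\Lambda(v)$.

Label each vertex uniformly from its list, or arbitrarily if the list is empty. The expected fraction of satisfied edges is at least $\rho/(4|\mathcal A|^4)>\delta$. □

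THEOREM 10. *(Hardness Theorem) Let $\varepsilon\ge0$, and suppose that some strict network over $\Gamma$ has $\mathrm{LP}(J)>\mathrm{OPT}(J)$. Then there are constants $b<b'$ such that it is NP-hard to distinguish $\mathrm{OPT}\ge b'$ from $\mathrm{OPT}\le b$ on bounded-degree networks over $\Gamma$.*

PROOF. Theorem 4 and Lemma 5 supply $K$ and $\widetilde K$. Choose $N$ satisfying both Lemma 8 and Lemma 9. The two cases of Label Cover are then separated by a constant gap.

Finally, replace $t$ in the definition of $H$ by a rational $\tilde t$. Every regret and value changes by $O(|t-\tilde t|)$. By Lemma 1, the optimum changes by $O(|t-\tilde t|/\sigma)$, uniformly over instances, so a close enough $\tilde t$ preserves a gap. All these choices depend only on $\Gamma$ and $\varepsilon$, and the reduction runs in polynomial time. □

The theorem reduces a hardness proof to checking one finite game. For example, take $\varepsilon=0$, let two-action players earn 1 for differing from a neighbor, and let $\phi$ be the fraction of the two seats playing 0. Consider the complete graph on four players.

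A random even split shows that this network is strict. Edge marginals uniform on $\{00,01,10\}$ give $\mathrm{LP}\ge2/3$. In an equilibrium, a random ordered edge has $\Pr[00]\le\Pr[01]$, so the value is at most $\frac23(1-\Pr[11])$. A value of $2/3$ would thus require that no two players ever play 1, which would make the value at least $3/4$. Hence $\mathrm{OPT}<2/3$, and the best exact equilibrium is hard to approximate for this library.

## 5. OPTIMAL CORRELATED EQUILIBRIA: ALGORITHMS

Exactness says that the local program has the right value. It does not say that a given optimal solution comes from a joint distribution, so producing an equilibrium takes a further argument.

LEMMA 11. *Let $\varepsilon>0$, and suppose that the local program is exact for $\Gamma$. For each fixed $\delta>0$, one can compute in polynomial time an $\varepsilon$-CE of value at least $\mathrm{OPT}(J)-\delta$, given as a mixture of product distributions.*

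We defer the proof to the appendix. Combining this lemma with Theorem 10 gives the classification.

THEOREM 12. *(Dichotomy Theorem) For every finite library $\Gamma$ and every rational $\varepsilon\in(0,1]$, one of the following holds.*

1. *The local program is exact for $\Gamma$. Then $\mathrm{OPT}$ is computable in polynomial time on all networks, and so is an $\varepsilon$-CE within any fixed additive distance of it.*
2. *The local program is not exact for $\Gamma$. Then approximating $\mathrm{OPT}$ within some additive constant is NP-hard, even at bounded degree.*

*For $\varepsilon=0$, the same dichotomy for the value $\mathrm{OPT}$ holds for every library whose networks are all strict.*

The last condition is met, for instance, by coordination libraries, in which all roles have the same actions and every unanimous joint action is a strict Nash equilibrium of every template. The uniform mixture of unanimous joint actions provides the margin.

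## 6. DISCUSSION AND EXTENSIONS

Strictness cannot be removed from Theorem 10 unless P = NP. Let the actions be $0$, $1$ and $\bot$, and take one template for each equation $x\oplus y\oplus z=b$, with $b\in\{0,1\}$. An equation is unsatisfied if any seat plays $\bot$. A seat earns 1 if it plays $\bot$ or the equation is satisfied, and 0 otherwise. The objective is the indicator that the equation is satisfied.

Since $\bot$ guarantees payoff 1, no seat ever earns 0 in an exact equilibrium. Each connected component therefore either plays $\bot$ throughout or solves all of its equations. Gaussian elimination computes $\mathrm{OPT}$, although $\mathrm{LP}=1$ even for inconsistent systems.

Such exceptions are fragile. By compactness, the optimum over $\varepsilon$-CE converges to the optimum over exact equilibria as $\varepsilon\to0$. A network on which the program fails at $\varepsilon=0$ therefore places its library in the hard case of Theorem 12 for all sufficiently small $\varepsilon>0$.

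Three questions remain open. We have not classified the libraries that, at $\varepsilon=0$, have gaps only on non-strict networks. We do not know whether exactness for a given library is decidable, since Theorem 4 puts no bound on the size of an improving double. And in the tractable case we obtain the optimal value exactly but the equilibrium only approximately. It would be interesting to know whether an exactly optimal equilibrium can always be found in polynomial time, as it can on trees.

## 8. APPENDIX

**Proof of Lemma 11:** Scale the weights so that $\sum_ew_e=1$, and let $\mu$ be an optimal solution of the local program. Let $\theta>0$ be a small constant such that $1/\theta$ is an integer larger than the number of seats of any template. Constants in $O(\cdot)$ depend only on $\Gamma$.

Let $(q_0,q)$ be a probability vector with one entry for the value and one for each regret. We show how to find a product distribution with
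$$\mathbf E\,[\,q_0W-q\cdot R\,]\ \ge\ q_0\,\mathrm{LP}(J)-O(\theta/\varepsilon).\tag{2}$$
The idea is to merge similar players, as [Raghavendra and Steurer(2009)] merge variables, and to apply exactness to the merged network.

*Bounding the multipliers.* Let $q_i$ be the part of $q$ belonging to player $i$, and put $\lambda_i=q_i/w_i$. Among the values $\Lambda=\theta^{-j}$ with $1\le j\le1/\theta$, there is one for which the players with $\theta\Lambda<\|\lambda_i\|_1\le\Lambda$ have $\sum_i\|q_i\|_1\le\theta$. Call these players *middle*, and call the others *low* or *high* according to which side they fall on.

The high players satisfy $\sum_iw_i\le1/\Lambda$. For low players, let $\tilde\lambda_i$ be $\lambda_i$ rounded down to multiples of $\theta$. For all others, let $\tilde\lambda_i=0$. Define
$$\Psi=q_0W-\sum_iw_i\,\tilde\lambda_i\cdot R_i.$$
This is a sum $\sum_ew_e\Psi_e$ over interactions, with $|\Psi_e|\le1+2\sum_{i\in e}\|\tilde\lambda_i\|_1$. In particular, $\sum_ew_e\max|\Psi_e|\le3$.

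*Merging players.* Round each $\mu_i$ to a probability vector whose entries are multiples of $\theta$. Adjust each $\mu_e$ by $O(\theta)$ in total variation to match. Group the players into classes by role, rounded marginal and $\tilde\lambda_i$. The number of classes is bounded in terms of $\theta$ and $\Gamma$.

Form a network $J'$ with $1/\theta$ players for each class. Spread the weight of each interaction evenly over all tuples of distinct players from the corresponding classes. The rounded marginals are consistent on $J'$. Each regret there is a weighted average of regrets under $\mu$, up to $O(\theta)$. Mixing with a Nash equilibrium of $J'$, as in Lemma 1, shows that $\mathrm{LP}(J')\ge\mathrm{LP}(J)-O(\theta/\varepsilon)$.

By exactness, $J'$ has an $\varepsilon$-CE of value $\mathrm{LP}(J')$. Define $\Psi$ on $J'$ using the multipliers of the classes. Some joint action $b$ of $J'$ then has $\Psi(b)\ge q_0\,\mathrm{LP}(J')$. Since $J'$ has a bounded number of players, we can find $b$ by enumeration.

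*Returning to $J$.* Let each player of $J$ independently copy the action in $b$ of a uniform player of its class. Two members of an interaction choose the same player with probability $O(\theta)$. So on $J$ we have $\mathbf E\,\Psi\ge\Psi(b)-O(\theta)$.

Next, give each high player $i$ instead a stationary distribution of the Markov chain with transition rates $q_{i,s,s'}$. This device is from [Hart and Schmeidler(1989)]. Stationarity and independence give $\mathbf E[q_i\cdot R_i]=-\varepsilon\|q_i\|_1\le0$, whatever the others do. The change affects interactions of total weight at most $1/\Lambda$, on which $|\Psi_e|=O(1+\theta\Lambda)$. It therefore lowers $\mathbf E\,\Psi$ by $O(\theta)$.

Passing from $\Psi$ to $q_0W-q\cdot R$ costs $O(\theta)$ for the low players, $O(\theta)$ for the middle players, and nothing for the high players. This proves (2).

*Combining the product distributions.* Run multiplicative weights [Freund and Schapire(1999)] over the $r$ functions $W-\mathrm{LP}(J)$ and $-R_{i,s,s'}$, all of which lie in $[-2,2]$. Answer each weight vector with a distribution satisfying (2). After $O(\theta^{-2}\log(r+1))$ rounds, the uniform mixture of the answers has value at least $\mathrm{LP}(J)-O(\theta/\varepsilon)$ and all regrets at most $O(\theta/\varepsilon)$.

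The same procedure, run on the regrets alone with stationary distributions for all players, produces a mixture with margin $\varepsilon/2$. Mixing the two as in Lemma 1 gives an $\varepsilon$-CE of value at least $\mathrm{OPT}(J)-O(\theta/\varepsilon^2)$. Taking $\theta$ to be a small multiple of $\delta\varepsilon^2$ proves the lemma. □
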